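# Exact dimensions and near-optimal elicitation of lexicographic preference structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much information is needed to learn the six classes of lexicographic preference structures of Booth, Chevaleyre, Lang, Mengin and Sombattheera. We determine the two Vapnik–Chervonenkis dimensions missing from their classification. Over $n$ binary attributes with conditional importance, the dimension is exactly $\lfloor 2^{n+1}/3\rfloor$ if the local preferences are fixed, and exactly $\lfloor 2^{n+1}/3\rfloor+\lfloor n/2\rfloor$ if they are unconditional but unknown. We then show that the three classes with unconditional importance can be elicited within $O(\log^2 n)$ queries of the counting bound. For conditional importance we improve the known protocol by a constant factor, and show that the counting bound can fail by a constant factor when attributes have four or more values.

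## 1 Introduction

A recommender system often has to infer a ranking of a very large catalogue from comparisons between a few items. Lexicographic models suit this task, because they settle each comparison with a single attribute. Which attribute matters may depend on the context. A tenant may care first about location, then about noise for flats in town, but about transport for flats in the country.

The learning of unconditional lexicographic orders was studied by Schmitt & Martignon (2006) and Dombi *et al.* (2007). Booth *et al.* (2009, 2010) introduced six classes of models. In them, importance is unconditional or conditional (UI, CI), and local preferences are fixed, unconditional or conditional (FP, UP, CP). Their main result classifies these classes by VC dimension, by the number of queries needed for elicitation, and by the complexity of finding a consistent model.

Later work considers grouped attributes (Bräuning & Hüllermeier, 2012), partial trees (Liu & Truszczynski, 2015) and learning from chosen items (Fargier *et al.*, 2022). Alanazi *et al.* (2018) compute the exact dimension of the related class of acyclic CP-nets.

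The classification has two quantitative gaps. First, the VC dimension is $2^n-1$ for the CP classes and $n$ for the other two UI classes, but to our knowledge it has not been determined for FP-CI or UP-CI. The results of Booth *et al.* (2009) place that of UP-CI between $n$ and $2^n-1$. Keeping or deleting leaves gives the lower bound $2^{n-1}$, which we believe appears in Booth *et al.* (2010).

Second, Booth *et al.* (2009, Prop. 5) state that a class $\mathcal C$ can be elicited with $\log|\mathcal C|$ queries. Their protocols, however, are charged $\log j$ queries for each binary search among $j$ attributes, which takes $\lceil\log j\rceil$ queries in the worst case. The differences add up to $\Theta(n)$ for the UI classes and to $\Theta(2^n)$ for the CI classes.

Section 2 recalls the models. Section 3 contains our main result, the exact dimensions of FP-CI and UP-CI. In Section 4 we reduce the excess number of queries from $\Theta(n)$ to $O(\log^2n)$ for the UI classes, and give new upper and lower bounds for the CI classes. Section 5 sharpens the NP-hardness of identifying a UP-CI model. Logarithms are in base 2.

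## 2 Lexicographic preference structures

Let $\mathcal A$ be a set of $n$ attributes. Their values are 0 and 1, except in Section 4.3. An *outcome* gives a value to every attribute. A *pair* $e=(\alpha,\beta)$ always consists of distinct outcomes. We write $e_X=\alpha(X)-\beta(X)$, and say that $e$ *involves* $X$ if $e_X\ne0$. A *unit pair* for $X$ has $e_X=1$ and involves no other attribute.

**Definition 1.** An *LP-structure* is a rooted tree in which every node carries an attribute and a sign $\pm1$. No attribute is repeated along a branch, and a node has at most one child for each value of its attribute.

To *label* a pair $e$, start at the root. If $e$ involves the attribute $X$ of the current node, the node *decides* $e$, and the label is $e_X$ times the sign of the node. Otherwise move to the child for the common value of $X$. A pair that no node decides has label $-1$. The structure is *complete* if it decides every pair.

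Thus $(\alpha,\beta)$ has label $+1$ exactly when $\alpha$ is strictly preferred to $\beta$, as in Booth *et al.* (2009). We admit the empty tree. In Proposition 1 this matters only for FP-CI with $n=1$.

**Definition 2.** CP&I is the class of all LP-structures. In UP-CI, all nodes with the same attribute $X$ have the same sign $p_X$. We write such a structure as $(T,p)$ and call $p$ its *table*. In FP-CI the table is given in advance, and by renaming values we take all its signs to be $+1$. The classes CP-UI, UP&I and FP-UI are the respective subclasses in which all outcomes meet the same sequence of attributes.

## 3 Sample complexity of structures with conditional importance

A class *shatters* a set of pairs if every labelling of the set is realized by a structure of the class. The *VC dimension* of the class is the largest size of a shattered set.

**Proposition 1.** *For every $n\ge1$, the VC dimensions are as follows.*

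| | FP-CI | UP-CI |
|---|---|---|
| all structures | $\lfloor 2^{n+1}/3\rfloor$ | $\lfloor 2^{n+1}/3\rfloor+\lfloor n/2\rfloor$ |
| complete structures | $\lfloor 2^{n}/3\rfloor$ | $\lfloor 2^{n}/3\rfloor+\lceil n/2\rceil$ |

Most of the work is the upper bound for complete UP-CI structures. We show that each pair beyond $\lfloor2^n/3\rfloor$ lets the labels dictate one more entry of the table. Since all branches share the table, the surplus pairs of different branches can then be collected in a single branch, where induction applies.

### 3.1 Contexts and votes

Let $E$ be a set of pairs. For $K\subseteq\mathcal A$, let $N(K)$ be the set of pairs of $E$ that involve some attribute of $K$.

A *context* $u$ assigns values to some attributes, and the others are *free* in $u$. Let $E_u$ consist of the pairs of $E$ whose two outcomes extend $u$. We view it as a set of pairs over the free attributes, and put $N_u(K)=N(K)\cap E_u$.

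Under a labelling $\ell$, a pair $e$ involving $X$ casts the *vote* $\ell(e)e_X$ on $X$. A set of labelled pairs *splits* $X$ if it casts both votes on $X$.

Suppose that a complete structure $(T,p)$ realizes $\ell$. Bypass every node whose attribute is assigned by $u$, keeping only the child for the assigned value. This gives a complete structure $(T_u,p)$ over the free attributes, which labels $E_u$ in the same way. Hence $E_u$ is shattered by complete structures whenever $E$ is. Moreover:

$(\ast)$ *If $X$ is at the root of $T_u$, every vote cast on $X$ by $E_u$ equals $p_X$. In particular, $E_u$ does not split $X$.*

The next lemma is a signed form of Seymour's (1974) argument on two-colouring hypergraphs. Votes and splitting are defined for arbitrary vectors as they are for pairs.

**Lemma 1.** *Let $F$ be a finite family of vectors in $\{-1,0,1\}^L$. Suppose that, for every nonempty $K\subseteq L$, at least $|K|+1$ members of $F$ involve an attribute of $K$. Then some labelling of $F$ splits every attribute of $L$.*

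*Proof.* We use induction on $|L|$. If $L\neq\emptyset$, there are more than $|L|$ nonzero members, so they satisfy a nontrivial real relation $\sum\lambda_e e=0$. Label each $e$ with $\lambda_e\neq0$ by the sign of $\lambda_e$. This splits every attribute involved in a labelled member, and there is at least one such attribute. The other attributes are involved only in unlabelled members, so the induction hypothesis applies to them. ∎

Put $f(n)=\lfloor2^n/3\rfloor$, so that $f(0),f(1),\ldots=0,0,1,2,5,10,21,\ldots$ For $k\geq 1$ we have $f(k)\ge k-1$, with equality exactly when $k\le3$. Considering $2^{n-k}$ modulo 3 gives

$$b(n,k):=f(n)-2^kf(n-k)=\begin{cases}f(k)&\text{if }n-k\text{ is even,}\\ f(k+1)&\text{if }n-k\text{ is odd.}\end{cases}$$

The *excess* of a set $E$ of pairs over $n$ attributes is $x(E)=|E|-f(n)$. For nonempty $K$, the set $N(K)$ and the sets $E_u$ with $u\in\{0,1\}^K$ partition $E$. Therefore

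$$x(E)=|N(K)|-b(n,|K|)+\sum_{u\in\{0,1\}^K}x(E_u).\tag{1}$$

The inductions on $n$ below start at $n=0$, where $E=\emptyset$ and $x(E)=0$.

### 3.2 Fixed preferences

**Lemma 2.** *If complete FP-CI structures shatter $E$, then $x(E)\le0$.*

*Proof.* We use Hall's theorem as in Tarsi's lemma (Aharoni & Linial, 1986). Let $n\geq1$, and suppose that $|N(K)|\ge|K|$ for all $K$. Then we can match the attributes to distinct pairs involving them, and make each matched pair vote $-1$ on its attribute. By $(\ast)$ no attribute can be at the root, a contradiction.

So some nonempty $K$ has $|N(K)|\le|K|-1\le b(n,|K|)$. Equation (1) and induction complete the proof. ∎

### 3.3 Unconditional preferences

In this subsection, "shattered" refers to complete UP-CI structures.

**Definition 3.** A set $Z$ of attributes is *controlled* by $E$ if there are contexts $v_X$ for $X\in Z$, and labellings $\ell_s$ of $E$ for $s\in\{\pm1\}^Z$, such that for all $X$ and $s$:

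- $X$ is free in $v_X$, and at most three pairs of $E_{v_X}$ involve $X$;
- under $\ell_s$, the set $E_{v_X}$ splits every free attribute of $v_X$ other than $X$, and casts at least one vote $s_X$ on $X$.

We write $z(E)$ for the largest size of a controlled set.

By $(\ast)$, every complete structure $(T,p)$ realizing $\ell_s$ has $p_X=s_X$ for all $X\in Z$.

**Lemma 3.** *Let $E$ be shattered and let $K\subseteq\mathcal A$. For each $u\in\{0,1\}^K$, let $Z_u$ be controlled by $E_u$. Then the sets $Z_u$ are pairwise disjoint, and $E$ controls their union.*

*Proof.* The sets $E_u$ are disjoint, so they can be labelled independently. If $X$ belonged to two of the $Z_u$, one labelling of $E$ would force both $p_X=1$ and $p_X=-1$. To control the union, extend the context of each $X\in Z_u$ by $u$, and combine the labellings. ∎

**Lemma 4.** *If $E$ is shattered, then $z(E)\ge x(E)$.*

*Proof.* We use induction on $n$. For nonempty $K$, Lemma 3 and the induction hypothesis give $z(E)\ge\sum_u z(E_u)\ge\sum_u x(E_u)$. By (1),

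$$|N(K)|\ge b(n,|K|)+x(E)-z(E).\tag{2}$$

The corresponding inequality also holds for shattered sets over fewer attributes. Suppose, for a contradiction, that $z(E)<x(E)$.

*Step 1: tight sets.* By (2), every nonempty $K$ has $|N(K)|\ge b(n,|K|)+1\ge|K|$. Call a nonempty set $K$ *tight* if $|N(K)|=|K|$. A tight set exists, since otherwise Lemma 1 would split all attributes, contrary to $(\ast)$. A tight set satisfies $b(n,|K|)=|K|-1$. Hence $|K|\le3$ and $n-|K|$ is even.

If $K$ and $K'$ are tight, then

$$|N(K\cup K')|+|N(K\cap K')|\le|N(K)|+|N(K')|=|K\cup K'|+|K\cap K'|.$$

So their union is tight, and their intersection is tight or empty. If they were disjoint, then $n-|K|$, $n-|K'|$ and $n-|K|-|K'|$ would all be even. Both sizes would then be even, and the union would be a tight set of size at least four, which is impossible.

It follows that the union $B$ of all tight sets is tight, and that some attribute $R$ belongs to every tight set. Consequently:

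(a) every nonempty $K\subseteq B\setminus\{R\}$ has $|N(K)|\ge|K|+1$;

(b) every nonempty $K\subseteq\mathcal A\setminus B$ has $|N(K)\setminus N(B)|=|N(K\cup B)|-|B|\ge|K|+1$.

*Step 2: the contexts on $B$.* Let $u$ range over $\{0,1\}^B$. By (1),

$$x(E)-1\ge z(E)\ge\sum_uz(E_u)\ge\sum_ux(E_u)=x(E)-1.$$

Hence $z(E_u)=x(E_u)$ for every $u$. Apply (2) to $E_u$, which has an even number of attributes. For $K\subseteq\mathcal A\setminus B$ this gives

$$|N_u(K)|\ge1\ \text{ if }|K|\in\{1,2\},\qquad |N_u(K)|\ge\max(5,|K|)\ \text{ if }|K|\ge3.\tag{3}$$

Choose a set $Z_u$ of size $z(E_u)$ controlled by $E_u$. Let $Z=\bigcup_u Z_u$, with the contexts $v_X$ and labellings $\ell_s$ supplied by Lemma 3. Then $|Z|=z(E)$. We shall obtain a contradiction by showing that $E$ controls $Z\cup\{R\}$.

Call a pair of $E$ *used* if it lies in some $E_{v_X}$ with $X\in Z$, and *spare* if it is neither used nor in $N(B)$. No pair of $N(B)$ is used. Let $L$ be the set of attributes $Y\notin B$ that are not free in any $v_X$ with $X\in Z\setminus\{Y\}$.

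A used pair can involve $Y\in L$ only if $Y\in Z$ and the pair lies in $E_{v_Y}$. In particular, at most three used pairs involve $Y$.

*Step 3: there are enough spare pairs.* We claim that, for nonempty $K\subseteq L$, the set $N(K)$ contains at least $|K|$ spare pairs, and at least $|K|+1$ if $K\cap Z=\emptyset$.

The second assertion follows from (b). For the first, take distinct $u,w\in\{0,1\}^B$, and put $i=|K\setminus Z_u|$ and $j=|K\setminus Z_w|$. Since $Z_u$ and $Z_w$ are disjoint, $i+j\ge|K|$. All pairs of $N_u(K\setminus Z_u)$ and of $N_w(K\setminus Z_w)$ are spare. There are three cases.

1. $|K|\ne2$. We show that $N_u(K)$ contains at least $i$ spare pairs. For $i\ne2$ this follows from (3). For $i=2$, add one attribute of $K\cap Z_u$ to $K\setminus Z_u$. By (3), at least five pairs of $E_u$ involve one of these three attributes, and at most three of those pairs are used. In the same way, $N_w(K)$ contains at least $j$ spare pairs.

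2. $|K|=2$ and $i,j\ge1$. By (3), each of $N_u(K)$ and $N_w(K)$ contains a spare pair.

3. $|K|=2$ and, say, $K\subseteq Z_w$. All pairs of $N_u(K)$ are spare, so we need only exclude that $N_u(K)$ consists of a single pair $e$. Suppose it does. By (3), $e$ involves both attributes of $K$, and every nonempty $K'\subseteq\mathcal A\setminus(B\cup K)$ satisfies
$$|N_u(K')\setminus\{e\}|=|N_u(K'\cup K)|-1\ge|K'|+1.$$
By Lemma 1, label $E_u\setminus\{e\}$ so as to split every attribute outside $B\cup K$. Give $e$ the label $+1$. Since $K\subseteq Z_w$, we can label $E_w$ so as to force $p_Y=-e_Y$ for both $Y\in K$. By $(\ast)$, no attribute can now be at the root of $T_u$. This contradicts the shattering of $E$.

*Step 4: controlling $R$.* Fix $s\in\{\pm1\}^Z$ and a sign $s_R$. Label the used pairs as in $\ell_s$. This meets the conditions of Definition 3 for every $X\in Z$, and splits all attributes outside $B\cup L$.

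Next, add to the spare pairs an auxiliary vector $e^*$, with $e^*_Y=s_Y$ for $Y\in L\cap Z$ and $e^*_Y=0$ for $Y\in L\setminus Z$. By Step 3, Lemma 1 applies to this family on the coordinates $L$. Take a labelling that splits all of $L$, and negate it if necessary so that $e^*$ has label $+1$. Every vote of $e^*$ is already cast by a used pair. So all of $L$ remains split when $e^*$ is discarded.

Finally, by (a) and Lemma 1, label $N(B)$ so as to split every attribute of $B\setminus\{R\}$. At least one pair, and at most $|N(B)|\le3$ pairs, involve $R$. Negate the labels of $N(B)$ if necessary so that one of them votes $s_R$ on $R$.

All attributes other than $R$ are now split. Taking $v_R$ to be the empty context shows that $E$ controls $Z\cup\{R\}$, contrary to $|Z|=z(E)$. ∎

**Lemma 5.** *If $E$ is shattered, then $x(E)\le\lceil n/2\rceil$.*

*Proof.* We use induction on $n$. By Lemma 1 and $(\ast)$, some set $K$ of size $k\geq 1$ has $|N(K)|\le k$. Fix $w\in\{0,1\}^K$. For every other $u\in\{0,1\}^K$, Lemma 4 gives a set $Z_u$ controlled by $E_u$ with $|Z_u|\ge x(E_u)$. These sets are disjoint by Lemma 3.

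Form a family $E'$ of pairs over $\mathcal A\setminus K$ by adding to $E_w$ one unit pair for each $X\in\bigcup_{u\ne w}Z_u$. A complete structure gives this unit pair the label $p_X$. Labels on the sets $E_u$ with $u\ne w$ can dictate all these signs, while $E_w$ is labelled at will. Hence every labelling of $E'$ is realized by some $(T_w,p)$. So the members of $E'$ are distinct and form a shattered set.

By induction, $\sum_ux(E_u)\le x(E')\le\lceil(n-k)/2\rceil$. Then (1) gives

$$x(E)\le k-b(n,k)+\lceil(n-k)/2\rceil.$$

If $n-k$ is odd, then $b(n,k)\ge k$ and we are done. If $n-k$ is even, the right side is at most $1+(n-k)/2\le\lceil n/2\rceil$. ∎

### 3.4 The exact dimensions

*Proof of Proposition 1.* For complete structures, Lemmas 2 and 5 give the upper bounds.

For the lower bounds, write $n=2m+\varepsilon$ with $\varepsilon\in\{0,1\}$. List $\varepsilon$ single attributes first, followed by couples $(Y_1,Y_1'),\ldots,(Y_m,Y_m')$. For each $i$, and each assignment $u$ to the attributes preceding the $i$th couple, take a pair $e$ that extends $u$, has $e_{Y_i}=1$ and $e_{Y'_i}=-1$, and involves nothing else. This gives $2^\varepsilon(4^m-1)/3=f(n)$ pairs.

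Suppose that $p_{Y_i}=p_{Y'_i}$ for all $i$. A tree that follows the list may choose, separately under each $u$, which member of the next couple comes first. These choices realize every labelling, which settles FP-CI. For UP-CI, add a unit pair for each $Y_i$ and for the single attribute, if there is one. The table gives these $\lceil n/2\rceil$ pairs any desired labels while keeping $p_{Y_i}=p_{Y'_i}$.

Now allow incomplete structures. For the lower bounds, use the preceding construction on the first $n-1$ attributes, setting the last attribute to 0 in all its outcomes. Add all $2^{n-1}$ unit pairs for the last attribute, whose sign we take to be $+1$. Each added pair has label $+1$ exactly when the corresponding leaf is present. The bounds follow from $f(n-1)+2^{n-1}=f(n+1)$ and $\lceil(n-1)/2\rceil=\lfloor n/2\rfloor$.

For the upper bounds, let $E$ be shattered. Introduce a new attribute $S$ with $p_S=+1$, and extend every pair of $E$ so that $e_S=-1$. In any tree, put an $S$-node wherever a child, or the root, is missing, and complete the tree arbitrarily below these nodes. All labels are preserved, so complete structures over $n+1$ attributes shatter the extended set. For FP-CI, Lemma 2 gives $|E|\le f(n+1)$.

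For UP-CI, add a unit pair for $S$. The structures just built realize every labelling in which it has label $+1$. Negating the table of a complete structure negates all labels, so the remaining labellings are realized too. Lemma 5 gives $|E|+1\le f(n+1)+\lceil(n+1)/2\rceil$, as required. ∎

## 4 Preference elicitation

In this section the target is a complete structure from a known class $\mathcal C$. The learner chooses pairs adaptively and is told their labels. Let $q(\mathcal C)$ be the least number of queries that identifies the target in the worst case. Put

$$g(n)=\sum_{j=1}^n2^{n-j}\log j,$$

and let $\tau$ be $0$, $n$ or $2^n-1$ for fixed, unconditional or conditional preferences respectively. The counting bounds of Booth *et al.* (2009) are $q(\mathcal C)\ge\tau+\log n!$ for the UI classes and $q(\mathcal C)\ge\tau+g(n)$ for the CI classes.

Our protocols use the *zero branch* of the target, which always follows the value 0. If both outcomes of a pair are 0 on every attribute that it does not involve, then the pair is decided on this branch. So $n$ unit pairs reveal the sign that each attribute has there.

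Once these signs are known, a single pair answers the following question, for any disjoint sets $P,M$ that are not both empty:

*Does the first attribute of $P\cup M$ on the zero branch belong to $P$?*

It suffices to let $e_X$ be the sign of $X$ on $P$, its opposite on $M$, and to give both outcomes the value 0 elsewhere.

### 4.1 Unconditional importance

**Proposition 2.** *For FP-UI, UP&I and CP-UI, we have $q(\mathcal C)=\tau+\log n!+O(\log^2n)$.*

As in arithmetic coding, the protocol avoids rounding losses by starting the search for one attribute before the search for the preceding one has ended.

Suppose that a prefix of the sequence of attributes is known, and that the next two attributes form a word in a known set $W$. Each word consists of two distinct attributes outside the prefix. Let $r(W)$ be the number of distinct first letters in $W$. For an integer $h\ge0$, put

$$w_h(W)=|W|+h\,(r(W)-1).$$

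**Lemma 6.** *If $r(W)\ge2$ and $h\ge1$, then one query reduces $W$ to a subset $W'$ with $w_{h-1}(W')\le w_h(W)/2$.*

*Proof.* Let $X_1,\ldots,X_r$ be the first letters, and let $m_i$ words begin with $X_i$. Lay out segments of lengths $m_1,\ldots,m_r$, separated by gaps of length $h$. The total length is $w_h(W)$. Consider the midpoint.

If it lies in the closed gap after segment $i$, take $P=\{X_1,\ldots,X_i\}$ and $M=\{X_{i+1},\ldots,X_r\}$. Both answers satisfy the bound.

Otherwise it lies inside some segment $i$, at distance $y$ from the left end, with $0<y<m_i$. Put $X_1,\ldots,X_{i-1}$ in $P$ and $X_{i+1},\ldots,X_r$ in $M$. Leave $X_i$ and the known prefix out of both sets. Distribute the remaining second letters of the words beginning with $X_i$ between $P$ and $M$. The answer is then determined by the second letter for these words, and by the first letter for all other words.

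Let $\mu$ be the number of words beginning with $X_i$ that give the answer $P$. We can make $\mu$ any integer in a nonempty interval $[a,m_i-c]$, where $a\le i-1$ and $c\le r-i$ count the second letters already placed in $P$ and in $M$.

The interval $[y-(r-i),\,y+(i-1)]$ meets $[a,m_i-c]$. It also contains an integer, because its length is $r-1\ge1$. Since $a$ and $m_i-c$ are integers, the two intervals share an integer, which we take as $\mu$. After the answer $P$,

$$w_{h-1}(W')\le\sum_{j<i}m_j+\mu+(h-1)(i-1)\le\sum_{j<i}m_j+y+h(i-1)=\tfrac12w_h(W).$$

The other answer is symmetric, using $m_i-\mu\le m_i-y+(r-i)$. ∎

*Proof of Proposition 2.* For $k\ge1$ let $h_k=2\lceil\log(k+1)\rceil$, so that $h_k\le k+2$. Put $c_0=1$ and $c_k=(k+h_k)c_{k-1}$. We prove the following by induction on $k$: if $k+1$ attributes lie outside the known prefix, and the next one is among $r$ known candidates, then $\lceil\log(rc_k)\rceil$ queries find the whole sequence.

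The case $k=0$ is trivial. For $k\ge1$, put $h=h_k$ and let $W$ consist of all $rk$ words beginning with a candidate. Then

$$w_h(W)<r(k+h)\le2(k+1)^2\le2^{h+1}.$$

Apply Lemma 6 with parameters $h,h-1,\ldots$ until a single first letter remains. This takes some number $t\le h$ of queries, because $h$ queries would leave fewer than two words. Append that letter to the prefix. At most $r(k+h)/2^t$ words remain, and their second letters are the new candidates. By induction, the total number of queries is at most

$$t+\lceil\log(r(k+h)2^{-t}c_{k-1})\rceil=\lceil\log(rc_k)\rceil.$$

Starting from the empty prefix, we therefore use at most

$$\lceil\log(nc_{n-1})\rceil\le\log n!+1+\sum_{k=1}^{n-1}\log(1+h_k/k)=\log n!+O(\log^2n)$$

queries. For UP&I and CP-UI, we first spend $n$ queries on the signs of the zero branch. For CP-UI, each of the other $2^n-1-n$ signs takes one further query once the sequence is known. The counting bound completes the proof. ∎

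### 4.2 Conditional importance

Here $g(n)/2^n$ tends to $0.7326\ldots$ The protocols of Booth *et al.* use $\tau+\sum_j2^{n-j}\lceil\log j\rceil$ queries, and this sum divided by $2^n$ tends to $0.8164\ldots$

**Proposition 3.** *For FP-CI, UP-CI and CP&I,*

$$q(\mathcal C)\le\tau+\sum_{j=1}^n2^{n-j}\lceil\log(3j/4)\rceil<\tau+0.7823\cdot2^n.$$

*Proof.* The algorithm of Ford & Johnson (1959) sorts $n$ items with at most $F(n)=\sum_{j=1}^n\lceil\log(3j/4)\rceil$ comparisons (Knuth, 1998, §5.3.1). Use it, with singletons $P$ and $M$, to find the zero branch. The subtrees hanging from this branch are over $1,\ldots,n-1$ attributes, and we learn them recursively. Each unknown sign is queried once, before the first branch on which it is needed is sorted. This costs $\tau$ queries in all.

The other queries number at most $G(n)$, where $G(0)=0$ and $G(n)=F(n)+\sum_{j<n}G(j)$. Thus $G(n)=2G(n-1)+\lceil\log(3n/4)\rceil$, which gives the stated sum. The ceiling increases by one at $j=2,3,6,11,22,\ldots$, so

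$$G(n)/2^n<2^{-1}+2^{-2}+2^{-5}+2^{-10}+2^{-20}<0.7823.\qquad∎$$

### 4.3 Nonbinary attributes

Booth *et al.* expect similar results for larger domains. Suppose that every attribute has $d$ values in a fixed order of preference, so that every inner node has $d$ children. Let $q_d(n)$ be the number of queries needed for FP-CI. The counting bound is $g_d(n)=\sum_{j=1}^nd^{n-j}\log j$. It is not attained, even asymptotically in $n$.

**Proposition 4.** *For $d\ge4$ and $n\ge3$, we have $q_d(n)\ge\left(1+\frac1{50d}\right)g_d(n)$.*

*Proof.* We first show that $q_d(n)\ge d\,q_d(n-1)+1$ for $n\ge2$. An adversary places at the root an attribute on which the outcomes of the first query differ. That query says nothing about the $d$ subtrees, and every later query reaches at most one of them. By playing optimally in each subtree, the adversary forces $q_d(n-1)$ queries into each.

There are $3\cdot2^d$ orders on three attributes, so $q_d(3)\ge d+2$. Hence

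$$q_d(n)\ge d^{n-2}+2d^{n-3}+\sum_{j=4}^nd^{n-j}.$$

Since $\log(i+3)-1\le(i+2)/3$ for all integers $i\ge1$,

$$\frac{q_d(n)-g_d(n)}{d^{n-3}}\ge2-\log3-\sum_{i\ge1}\frac{i+2}{3\cdot4^i}=2-\log3-\frac{10}{27}>\frac1{25}.$$

Finally, $\log j\le j-1$ gives $g_d(n)\le d^n/(d-1)^2<2d^{n-2}$. ∎

## 5 Model identifiability

The identification problem asks whether some structure of a class gives the label $+1$ to every pair of a given set $E$. Booth *et al.* (2009) show that it is NP-complete for UP-CI and polynomial for the other five classes. Running their FP-CI algorithm on every table solves the UP-CI case in time $2^n\,\mathrm{poly}(n,|E|)$.

The base 2 is optimal under the Strong Exponential Time Hypothesis (SETH) of Impagliazzo & Paturi (2001). This hypothesis states that there is no $\delta>0$ such that, for every $k$, the $k$-SAT problem on $v$ variables can be solved in time $O((2-\delta)^v)$.

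**Proposition 5.** *Under SETH, identification for UP-CI cannot be solved in time $(2-\delta)^n\,\mathrm{poly}(n,|E|)$ for any $\delta>0$.*

*Proof.* We adapt the reduction of Booth *et al.*, writing in binary the tags that separate the examples. Take a $k$-CNF formula with $v$ variables and $m$ distinct clauses, none of them empty or tautological. Use one attribute per variable, together with $\lceil\log m\rceil=O(k\log v)$ tag attributes.

Each clause gives a pair $e$ whose two outcomes carry the tag of that clause. For a variable $X$, let $e_X$ be $1$, $-1$ or $0$ according as $X$ occurs positively, negatively or not at all in the clause.

If $(T,p)$ is consistent with these pairs, then the attribute deciding each pair gives a literal of its clause that is true under $p$. Conversely, use a satisfying assignment as the table. The tree that reads the tag, and then the variable of a true literal of the corresponding clause, is consistent. Since $n=v+O(k\log v)$, the claim follows. ∎

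## 6 Conclusion and future work

We have determined the VC dimensions of FP-CI and UP-CI for every number of binary attributes, with or without incomplete structures. Conditional importance alone accounts for about two thirds of the dimension of the most general class, and leaving the table unknown adds only $\lfloor n/2\rfloor$.

For elicitation, the counting bound is accurate to within $O(\log^2n)$ queries when importance is unconditional, and it can fail by a constant factor when importance is conditional. We have not settled the binary case with conditional importance. For FP-CI the leading constant lies between $0.7326$ and $0.7823$, and its value remains open. Extending Proposition 1 to larger domains is another natural question.
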